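# Multi-Resource Allocation with Unknown Concave Returns and Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner divides $D$ resources among $K$ tasks in each of $n$ rounds and sees which tasks succeed. Lattimore, Crammer and Szepesvári proved a regret bound of $\tilde O(D^{3/2}\sqrt{nK})$ when each success probability is a known clipped function of an unknown linear form of bounded norm. We reduce this to $\tilde O(D\sqrt{nK})$ and replace the clipping by an arbitrary unknown concave non-decreasing function, which may differ between tasks. For the larger model we prove a lower bound that matches up to logarithmic factors at every horizon. The main tool is a confidence bound that extrapolates a concave function of a linear form without estimating the form and without conditions on the slope.

## 1 Introduction

Turgot likened farmland to a spring under a growing load: eventually each new weight moves it less than the last. Diminishing returns have been a standard assumption ever since. A planner who accepts this assumption may still know neither how quickly the returns diminish nor which resources suit which tasks.

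We study the problem of learning both. In round $t$ the learner gives task $k$ a bundle $M_{tk}\in[0,1]^D$, using at most one unit of each resource overall. The task succeeds with probability $\psi_k(\langle M_{tk},\nu_k\rangle)$. The vector $\nu_k$ is non-negative, the *link* $\psi_k$ is concave and non-decreasing, and both are unknown.

Lattimore et al. [2015] introduced the case where every link is known to be $\min\{1,v\}$. Given a bound $S_2\ge\max_k\|\nu_k\|_2$, their main result (Theorem 2 there) is a regret of $\tilde O(D^{3/2}\sqrt{nKS_2})$. They suggest non-parametric success probabilities as future work.

Our contribution is to weaken the hypothesis of that theorem and strengthen its conclusion. Suppose that $\psi_k(v)\le v$ and $\max_k\|\nu_k\|_\infty\le S$, where $S\ge1$, and let $m=\min\{K,DS\}$. For all $n,D\ge1$ and $K\ge2$ we show that the minimax regret is
$$\tilde\Theta\left(\min\left\{nm,\ \sqrt{nDK(D+m)}\right\}\right).\tag{1}$$
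In the original model our upper bound saves a factor of order $\sqrt D$ when $S_2\ge1$, and at least $D^{1/4}$ for every $S_2$, at the cost of more logarithmic factors.

Much of the related work concerns a single resource. The clipped model was analysed by Lattimore et al. [2014] and Dagan and Crammer [2018]. Fontaine et al. [2020] allow concave returns but observe noisy gradients, and Montanari et al. [2026] consider random activation thresholds. For several resources we know of no published improvement on Lattimore et al. [2015]. Variance-aware linear bandits [Zhao et al., 2023] pay $D$ times the root of the total variance, which over $K$ tasks with total variance $nD$ gives $D^{3/2}\sqrt{nK}$ again. General convex bandits have regret $\tilde O(d^{3/2}\sqrt n)$ [Bakhtiari et al., 2026], but here $d$ is of order $DK$. The closest work on unknown links is by Lattimore [2021], who obtains $\tilde O(D\sqrt n)$ for a single convex function of a linear form, even with adversarial links. Paying that rate for every task would cost $KD\sqrt n$.

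The saving in (1) comes from sparsity: some optimal allocation has at most $K+D$ non-zero entries. For linear bandits, a small set of candidate actions is known to save a factor of $\sqrt D$ [Auer, 2002]. Two obstacles prevent a direct use of this idea. First, it depends on errors cancelling under linear extrapolation, and an unknown link creates errors that do not cancel. We handle this with an inequality for hinge functions, in the spirit of classical majorisation [Hardy et al., 1934], whose terms we estimate by multilevel Monte Carlo [Giles, 2008, Blanchet et al., 2019]. Second, tasks that share a budget cannot be explored separately. We therefore sample whole allocations, using a variant of the polynomial potential of Audibert and Bubeck [2009], and play random points on the segments joining them to a centre. These segments are the one-dimensional kernel of Bubeck et al. [2017]. Our leave-one-out analysis follows a pattern used by Kane et al. [2017] in active learning.

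## 2 Preliminaries

The set of allocations is
$$\mathcal M=\Big\{M\in[0,1]^{D\times K}:\sum_{k}M_{dk}\le1\text{ for all }d\Big\},$$
and $M_k$ denotes the $k$th column of $M$. Let $f_k(x)=\psi_k(\langle x,\nu_k\rangle)$, where $\nu_k\in[0,\infty)^D$ and $\psi_k:[0,\infty)\to[0,1]$ is continuous, concave and non-decreasing. After choosing $M_t\in\mathcal M$, the learner observes conditionally independent variables $Y_{tk}\sim\operatorname{Bernoulli}(f_k(M_{tk}))$. With $F(M)=\sum_kf_k(M_k)$ and $F^*=\max_{\mathcal M}F$, the regret is
$$R_n=nF^*-\mathbb E\sum_{t=1}^nF(M_t).$$
The learner knows $n$ and a positive number
$$V\ge F^*+D\max_kf_k(\mathbf 1).\tag{2}$$
The choice $V=K+D$ is always valid and needs no knowledge of the instance.

Throughout, $N=C_0nDK$ and $\theta=30\log N$, where $C_0$ is a sufficiently large universal integer. The notation $O(\cdot)$ hides universal constants, and a tilde also hides powers of $\log N$. We write $\|x\|_0$ for the number of non-zero entries of $x$, and $v_+=\max\{0,v\}$.

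**Optimal Allocations**

Let $\mathcal X=\{0,N^{-2},2N^{-2},\dots,1\}^D$, and let $\mathcal A$ be the set of allocations with all columns in $\mathcal X$.

**Lemma 1.** *There is an $M^\circ\in\mathcal A$ with $F(M^\circ)\ge F^*-K/N$ and $\sum_k(\|M_k^\circ\|_0-1)_+\le D$.*

*Proof.* Let $M^*$ be optimal and $v_k=\langle M_k^*,\nu_k\rangle$. Give nothing to the tasks with $v_k=0$. For the other $K'$ tasks, consider the equations $\langle M_k,\nu_k\rangle=v_k$ together with the $D$ resource constraints. A basic feasible solution $M$ is optimal and has at most $K'+D$ non-zero entries, with at least one in each of these $K'$ columns.

Multiply $M$ by $1-1/N$ and round each entry up to a multiple of $N^{-2}$. The support is unchanged and the row sums are at most $1-1/N+K/N^2\le1$. By concavity, non-negativity and monotonicity, each $f_k$ decreases by at most $1/N$. $\square$

To favour sparse bundles we use the weights
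$$p(x)=N^{-1-3\|x\|_0},\qquad\text{for which}\qquad\sum_{x\in\mathcal X}p(x)=\frac{(1+1/N)^D}{N}\le\frac2N.$$

## 3 Optimistic Allocation Along Segments

The algorithm runs in phases, each with a fixed centre $\mu\in\mathcal M$. To *probe* $M$ means to draw $\xi$ uniformly from $[0,1]$ and play $\mu+\xi(M-\mu)$ for one round. The expected reward of a probe is
$$r(M)=\sum_kr_k(M_k),\qquad r_k(x)=\int_0^1f_k(\mu_k+\xi(x-\mu_k))\,d\xi.$$
Since $F$ is concave,
$$\frac{F(\mu)+F(M)}2\le r(M)\le F\Big(\frac{\mu+M}2\Big)\le F^*.\tag{3}$$

Probes are grouped into experiments. The *type* of an experiment is a pair $(J,L)$ of powers of four in $[1,N^3]$. An experiment measures $J$ allocations coarsely and random subsets of them more finely.

---

**Algorithm 1** Experiment

1. **Input:** a distribution $\pi$ on $\mathcal A$ and a type $(J,L)$.
2. Draw $M^1,\dots,M^J$ independently from $\pi$, and let $I_0=\{1,\dots,J\}$.
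3. For $\ell=1,\dots,\log_4J$, split $I_0$ into consecutive blocks of size $4^\ell$. Form $I_\ell$ by choosing one index from each block, uniformly and independently.
4. Probe each $M^i$ exactly $4^\ell L$ times, where $\ell$ is largest such that $i\in I_\ell$.

---

An experiment lasts at most $(1+\log_4J)JL\le\theta JL$ rounds.

Within a phase the algorithm maintains functions $U_k:\mathcal X\to[0,1]$ that serve as upper confidence bounds on $r_k$. Writing $\pi_k$ for the law of the $k$th column under $\pi$, define
$$\gamma=\theta^5\sqrt{\frac{DK}{nV}},\qquad\Phi(U)=\max_\pi\sum_{k}\sum_{x\in\mathcal X}U_k(x)\,\pi_k(x)^{1-\gamma}p(x)^\gamma,\tag{4}$$
where the maximum is over distributions on $\mathcal A$. If $\gamma>1/32$, the regret bound below is trivial and the learner may play arbitrarily.

A *level* is a number $u\in\{1,1/2,1/4,\dots\}$ with $u\ge1/N$. For a level $u$ and a power of four $L$, put
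$$\eta=8\sqrt{u\theta/L},\qquad\varepsilon=\varepsilon(u,L)=10^5\theta^2\eta.\tag{5}$$
We call $u$ *admissible* for $L$ if $\varepsilon\le u$.

---

**Algorithm 2** Optimistic Allocation Along Segments

1. **Input:** $K,D,n,V$. Set $\mu_{dk}=1/K$ for all $d,k$.
2. **For** phases $i=0,\dots,2\lfloor\log_2n\rfloor+1$:
   - Set $U_k\equiv1$ for all $k$.
   - **For** steps $s=1,\dots,n_i$, where $n_i=2^{\lfloor i/2\rfloor}$:
     - Let $\pi=\pi^s$ attain the maximum in (4).
     - Set $\tilde U_k(x)=U_k(x)\min\{1,p(x)/\pi_k(x)\}^\gamma$.
     - Draw a type with probability proportional to $1/(JL)$ and run Algorithm 1.
     - For each task $k$ and admissible level $u$, compute the function $\hat U$ of Theorem 3. Wherever $\hat U(x)<u$, replace $U_k(x)$ by $\min\{U_k(x),\hat U(x)_+\}$.
   - Replace $\mu$ by $\frac12\mu+\frac1{2n_i}\sum_s\mathbb E_{M\sim\pi^s}[M]$.

---

Play stops after $n$ rounds. In the analysis we let all phases run to completion. This can only increase the regret, since there are between $n$ and $4n$ steps and each takes at least one round.

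Type $(J,L)$ has probability between $1/(2JL)$ and $1/(JL)$. There are at most $\theta^2$ types, so a step lasts at most $\theta^3$ rounds in expectation. An update at most halves each entry of the centre, so $\mu_{dk}\ge1/(2n^2K)\ge N^{-2}$ in every phase.

**Computational Efficiency**

Problem (4) is a concave maximisation in exponentially many variables. Like the main algorithm of Lattimore et al. [2015], Algorithm 2 has no known efficient implementation. Our results concern the regret only.

## 4 Worst-case Regret for Algorithm 2

**Theorem 2.** *For any links and vectors as in Section 2, and any $V$ satisfying (2), Algorithm 2 has regret*
$$R_n=O\left(\sqrt{nDKV}\,\log^{10}(2nDK)\right).$$

Taking $V=K+D$ gives $\tilde O(\sqrt{nDK(D+K)})$, with no dependence on the size of $\nu$ or the slopes of the links. If $\psi_k(v)\le v$ and $\max_k\|\nu_k\|_\infty\le S$, then $F^*\le m=\min\{K,DS\}$. The choice $V=D+m$ then gives
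$$R_n=\tilde O\left(\sqrt{nDK(D+m)}\right)\le\tilde O\left(D\sqrt{nK(1+S)}\right).\tag{6}$$
Under the assumptions of Lattimore et al. [2015] we may take $V=DS_2+D\min\{1,\sqrt DS_2\}$. Ignoring logarithms, the ratio of our bound to theirs is then
$$\sqrt{\frac{1+\min\{1/S_2,\sqrt D\}}{D}},$$
which gives the savings stated in the introduction.

We first describe the confidence bounds and then use them to control the potential $\Phi$.

### Estimation with an Unknown Link

The next theorem provides a bound that is valid at any fixed bundle. In expectation it also corrects about half of the mass on which $\tilde U_k$ is too large.

**Theorem 3.** *Condition on the history before an experiment and on its type $(J,L)$. Fix a task $k$ and an admissible level $u$, and let $\mathcal X_u=\{x\in\mathcal X:u/2<\tilde U_k(x)\le u\}$. The function $\hat U:\mathcal X\to\mathbb R\cup\{\infty\}$ constructed from the observations in Appendix B has the following properties.*

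*(a) For each fixed $x$, $\ \mathbb P\{\hat U(x)<\min\{r_k(x),u\}\}\le N^{-4}$.*

*(b) With $q_k=\pi_k\{x\in\mathcal X_u:r_k(x)\le\tilde U_k(x)-4\varepsilon\}$,*
$$\mathbb E\,\pi_k\{x\in\mathcal X_u:\hat U(x)\le\tilde U_k(x)-\varepsilon\}\ge\frac{q_k}2-\frac{10\theta D}J.$$

The accuracy $\varepsilon$ depends on $D$ only through $\theta$. The proof is in Appendix B and rests on the following inequality, in which the weights may be negative.

**Lemma 4.** *Let $w_1,\dots,w_J$ be real numbers that sum to one. Let $H$ be concave and non-decreasing on an interval containing $a_1,\dots,a_J$ and $\bar a=\sum_iw_ia_i$. Then*
$$H(\bar a)\le\max_lT(H(a_l)),\qquad\text{where}\quad T(c)=\sum_iw_i\max\{H(a_i),c\}.$$

*Proof.* After merging equal points, assume $a_1<\dots<a_J$ and write $h_i=H(a_i)$. Since $T(h_J)=h_J$, we may assume $H(\bar a)>h_J$. Then $\bar a>a_J$ and $J\ge2$, and the slopes $\beta_j=(h_{j+1}-h_j)/(a_{j+1}-a_j)$ are positive and non-increasing. Let $W_j=\sum_{i\le j}w_i$ and $\alpha_j=\beta_{J-1}/\beta_j$, with $\alpha_0=0$. Then
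$$\begin{aligned}
H(\bar a)-h_J&\overset{(a)}\le\beta_{J-1}(\bar a-a_J)\overset{(b)}=-\sum_{j<J}\alpha_jW_j(h_{j+1}-h_j)\\
&\overset{(c)}=\sum_{j<J}\alpha_j\big(T(h_j)-T(h_{j+1})\big)\overset{(d)}=\sum_{l<J}(\alpha_l-\alpha_{l-1})\big(T(h_l)-h_J\big),
\end{aligned}$$
where (a) is concavity, (b) and (d) are summation by parts, and (c) uses the definition of $T$. The coefficients $\alpha_l-\alpha_{l-1}$ are non-negative and sum to one. $\square$

### Analysing the Regret

Assume $\gamma\le1/32$ and let $b=\gamma\theta V$. Note that $\gamma V\ge\gamma^2V\ge K/N$. Fix a phase, condition on the history before it, and let $g=F^*-F(\mu)$. Call $U$ *valid* if $U_k(M_k^\circ)\ge r_k(M_k^\circ)$ for every $k$.

**Lemma 5.** *If $U$ is valid, then $\Phi(U)\ge F^*-g/2-b$.*

*Proof.* Lemma 1 and (2) give
$$\sum_kr_k(M_k^\circ)\log\frac1{p(M_k^\circ)}\le\log N\sum_kr_k(M_k^\circ)\big(4+3(\|M_k^\circ\|_0-1)_+\big)\le4V\log N.$$
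Evaluate (4) at the point mass on $M^\circ$ and use $p^\gamma\ge1-\gamma\log(1/p)$. By (3),
$$\Phi(U)\ge r(M^\circ)-4\gamma V\log N\ge F^*-g/2-K/N-4\gamma V\log N\ge F^*-g/2-b.\qquad\square$$

For the maximiser $\pi$, let $\phi_k(x)$ be the summand in (4). Considering the cases $p(x)\le\pi_k(x)$ and $p(x)>\pi_k(x)$ separately shows that
$$\pi_k(x)\tilde U_k(x)\le\phi_k(x)\le\pi_k(x)\tilde U_k(x)+p(x).\tag{7}$$

**Lemma 6.** *Suppose $0\le U'\le U$, and $U'_k(x)\le(1-\gamma)U_k(x)$ for all $(k,x)$ in a set $\mathcal Z$. Then*
$$\Phi(U)-\Phi(U')\ge\frac\gamma2\sum_{(k,x)\in\mathcal Z}\phi_k(x).$$

*Proof.* All sums below are over pairs with $U_k(x)>0$. For such a pair $\pi_k(x)>0$, because otherwise mixing in the uniform distribution with a small weight $\delta$ would gain order $\delta^{1-\gamma}$ and lose at most order $\delta$.

For any $\pi'$, first-order optimality of $\pi$ gives $\sum\phi_k(x)\pi'_k(x)/\pi_k(x)\le\Phi(U)$. By the weighted arithmetic-geometric mean inequality, the objective for $U'$ at $\pi'$ satisfies
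$$\sum\phi_k(x)\frac{U'_k(x)}{U_k(x)}\Big(\frac{\pi'_k(x)}{\pi_k(x)}\Big)^{1-\gamma}\le(1-\gamma)\Phi(U)+\gamma\sum\phi_k(x)\Big(\frac{U'_k(x)}{U_k(x)}\Big)^{1/\gamma}.$$
The last power is at most one everywhere and at most $1/e$ on $\mathcal Z$. $\square$

**Lemma 7.** *Consider a step that starts with $U$ and ends with $U'$. Let $\bar r=\mathbb E_{M\sim\pi}\,r(M)$ and $\Delta=(\Phi(U)-\bar r-b)_+$. Conditionally on the history before the step,*
$$\mathbb E[\Phi(U)-\Phi(U')]\ge\Delta^2/\Gamma,$$
*where $\Gamma=C\theta^{10}DK/\gamma$ for a universal constant $C\ge1$.*

*Proof.* Since $U'\le U$, we may assume $\Delta>0$. Call $(k,x)$ *loose* if
$$\tilde U_k(x)-r_k(x)\ge\max\{16\gamma\tilde U_k(x),\,8/N\}.$$
Every other pair satisfies $\tilde U_k(x)-r_k(x)\le32\gamma r_k(x)+8/N$. Let $\Delta'$ be the sum of $\pi_k(x)(\tilde U_k(x)-r_k(x))$ over loose pairs. By (7),
$$\Phi(U)-\bar r\le\Delta'+32\gamma V+10K/N\le\Delta'+42\gamma V.$$
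Hence $\Delta'\ge\Delta+1/N$.

To each loose pair assign the level $u$ with $u/2<\tilde U_k(x)\le u$, and the least power of four $L$ with $4\varepsilon(u,L)\le\tilde U_k(x)-r_k(x)$. The value $L=1$ never qualifies, so minimality gives $8\varepsilon>\tilde U_k(x)-r_k(x)$. Therefore
$$\max\{\gamma u,1/N\}\le\varepsilon\le u.$$
In particular $u$ is admissible, and $L=O(\theta^5u/\varepsilon^2)$ is at most $N^3$.

At most $\theta^2/8$ pairs $(u,L)$ are assigned. For one of them the quantity $Q=\sum_kq_k$, with $q_k$ as in Theorem 3, therefore satisfies $\varepsilon Q\ge\Delta'/\theta^2$. Fix this pair and let $J$ be the least power of four that is at least $40\theta DK/Q$. Since $1/(N\theta^2)\le Q\le K$, we have $J\le160\theta DK/Q\le N^3$.

Suppose type $(J,L)$ is drawn. By Theorem 3(b), the pairs $(k,x)$ with $x\in\mathcal X_u$ and $\hat U(x)\le\tilde U_k(x)-\varepsilon$ have expected total mass at least $Q/4$. Each of them has $U'_k(x)\le(1-\gamma)U_k(x)$, because $\varepsilon\ge\gamma u$. Each also has $\phi_k(x)\ge\pi_k(x)u/2$, by (7). Lemma 6 gives an expected decrease of at least $\gamma uQ/16$. Multiplying by the probability of the type,
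$$\mathbb E[\Phi(U)-\Phi(U')]\ge\frac{\gamma uQ}{32JL}\ge\frac{\gamma\varepsilon^2Q^2}{C\theta^6DK}\ge\frac{\Delta^2}\Gamma.\qquad\square$$

We now attach the step index $s$ to $\Phi$, $\bar r$ and $\Delta$.

**Lemma 8.** *In phase $i$, conditionally on the history before it,*
$$\mathbb E\sum_{s=1}^{n_i}(F^*-\bar r_s)\le n_i\Big(\frac23g+4b\Big)+4\theta\Gamma.$$

*Proof.* Let $\mathcal V$ be the event that $U$ remains valid through the end of the phase. An update is used only if $\hat U(x)<u$, so Theorem 3(a) gives $\mathbb P(\mathcal V^c)\le nK\theta N^{-4}\le N^{-2}$.

The sequence $\Phi_s$ is non-increasing and, by Hölder's inequality, lies in $[0,K]$. Put $g'=g/2+3b$ and $e_s=\Phi_s-F^*+g/2+2b$. Then $e_s\le\Delta_s+g'$ and $e_1\le K+2b$. On $\mathcal V$, Lemma 5 gives $e_s\ge b$, and so
$$\sum_s\frac{\Phi_s-\Phi_{s+1}}{\Delta_s+g'}\le\sum_s\frac{e_s-e_{s+1}}{e_s}\le\log\frac{e_1}b\le\log(N+2).$$
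Off $\mathcal V$, the left side is at most $K/b\le N$. Its expectation is thus at most $\theta$, and Lemma 7 yields
$$\mathbb E\sum_s\frac{\Delta_s^2}{\Delta_s+g'}\le\theta\Gamma.$$
Every $\Delta\ge0$ satisfies $\Delta\le g'/3+4\Delta^2/(\Delta+g')$. Hence
$$\mathbb E\sum_s\Delta_s\le n_i(g/6+b)+4\theta\Gamma.$$
On $\mathcal V$, Lemma 5 also gives $F^*-\bar r_s\le g/2+2b+\Delta_s$. The complement of $\mathcal V$ contributes at most $KN^{-2}\le b$ per step. $\square$

*Proof of Theorem 2.* If $\gamma>1/32$, then $R_n\le nV\le32\theta^5\sqrt{nDKV}$.

Otherwise let $g_i$ be the expected average of $F^*-\bar r_s$ over phase $i$, and set $g_{-1}=K$. By (3) and concavity, the centre of phase $i$ has expected gap at most $g_{i-1}$. Lemma 8 therefore gives
$$g_i\le\tfrac23g_{i-1}+4b+4\theta\Gamma/n_i.$$
We have $n_{i+j}\le2^{(j+1)/2}n_i$ and $\frac23\sqrt2<1$, and there are at most $\theta$ phases. Unrolling the recursion shows that
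$$\sum_in_ig_i=O(K+nb+\theta^2\Gamma).$$
Within a step, the numbers of probes are independent of the sampled allocations. The conditional expected regret of the step is therefore at most $\theta^3(F^*-\bar r_s)$. Consequently
$$R_n\le\theta^3\sum_in_ig_i=O\Big(\theta^4\gamma nV+\frac{\theta^{15}DK}\gamma\Big)=O\big(\theta^{10}\sqrt{nDKV}\big).\qquad\square$$

## 5 Lower Bound

We now show that the first bound in (6) cannot be improved over the class, even if the learner is told the link. The proof uses the change-of-measure method of Auer et al. [2002].

**Theorem 9.** *Let $K\ge2$, $S>0$, $m=\min\{K,DS\}$, and $\psi_k(v)=\min\{v,1/2\}$ for all $k$. For every $n$ and every algorithm there is a $\nu\in[0,S]^{D\times K}$ such that*
$$R_n\ge c\min\left\{nm,\sqrt{nmD(D+K)}\right\},$$
*where $c>0$ is a universal constant.*

If $S\ge1$, then $m\ge\min\{D,K\}$, and so $DK(D+m)\le2mD(D+K)$. Theorem 9, the bound (6) and the trivial bound $R_n\le nm$ together prove (1).

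*Proof.* Set
$$\alpha=\frac m{32D},\qquad\ell=\max\Big\{1,\Big\lfloor\frac m{2D}\Big\rfloor\Big\},\qquad q=\frac\ell{10K},\qquad\delta=\min\Big\{1,\frac1{50}\sqrt{\frac{\max\{D,K\}}{n\alpha}}\Big\}.$$
Then $q\le1/20$ and $\alpha/\ell\le1/8$. Let $\nu_{dk}=\alpha(1+\delta\sigma_{dk})\le S$, where the $\sigma_{dk}$ are independent $\operatorname{Bernoulli}(q)$ variables. Call an entry *good* if $\sigma_{dk}=1$.

*The optimal reward.* Call a good entry *usable* if its row has fewer than $\ell$ other good entries and its column has at most $\ell/(16\alpha)$ others. By Markov's inequality, a good entry is usable with probability at least $1-1/10-1/20$.

Allocate $1/\ell$ to each usable entry and divide the remainder of each resource equally among the tasks. This is feasible, and for every $k$,
$$\langle M_k,\nu_k\rangle\le2\alpha\Big(\frac1\ell+\frac1{16\alpha}+\frac DK\Big)\le\frac7{16}.$$
No task is saturated, so $\mathbb EF^*\ge\alpha D+0.085\,\alpha\delta D$.

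*The learner's reward.* Let $\tau=\min\{1,1/(2\alpha)\}$, which is at most $8/\ell$. Every allocation satisfies
$$f_k(M_k)\le\alpha\|M_k\|_1+\alpha\delta\sum_d\sigma_{dk}\min\{M_{dk},\tau\},$$
because the first term exceeds $1/2$ whenever an entry exceeds $\tau$. With $Z_{dk}=\sum_t\min\{M_{tdk},\tau\}$, the expected total reward is thus at most $n\alpha D+\alpha\delta\sum_{d,k}\mathbb E[\sigma_{dk}Z_{dk}]$.

Fix $(d,k)$. For $j\in\{0,1\}$, let $\mathbb P_j$ be the joint law of the history and the other entries of $\sigma$, given $\sigma_{dk}=j$. Put $\mathrm{KL}_{dk}=\mathrm{KL}(\mathbb P_0,\mathbb P_1)$. In round $t$ the two success probabilities of task $k$ differ by at most $\alpha\delta M_{tdk}$. If they differ at all, both lie in $[\alpha\|M_{tk}\|_1,1/2]$. Bounding relative entropy by the chi-squared divergence and applying the chain rule,
$$\mathrm{KL}_{dk}\le2\alpha\delta^2\,\mathbb E_0\sum_t\frac{M_{tdk}^2}{\|M_{tk}\|_1},$$
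with $0/0=0$. For non-negative variables, $\mathbb E_0[\cdot]\le\mathbb E[\cdot]/(1-q)$. Moreover
$$\sum_{d,k}\frac{M_{dk}^2}{\|M_k\|_1}\le\sum_k\min\{1,\|M_k\|_1\}\le\min\{D,K\}.$$
The average of $\mathrm{KL}_{dk}$ over all entries is therefore at most $3n\alpha\delta^2/\max\{D,K\}\le3/2500$. By Pinsker's and Jensen's inequalities,
$$\sum_{d,k}\mathbb E[\sigma_{dk}Z_{dk}]\le q\sum_{d,k}\Big(\frac{\mathbb EZ_{dk}}{1-q}+n\tau\sqrt{\mathrm{KL}_{dk}/2}\Big)\le nD\Big(\frac1{19}+0.8\sqrt{\frac3{5000}}\Big)\le0.075\,nD.$$
The regret averaged over $\sigma$ is at least $0.01\,n\alpha\delta D$, which has the claimed order. $\square$

## 6 Conclusions and Summary

The worst-case bound of Lattimore et al. [2015] can be improved by a polynomial factor in the number of resources, without knowing the link. For $S\ge1$ the resulting rate is minimax optimal over concave links at every horizon, up to logarithmic factors.

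The results have the following limits.

- The algorithm takes exponential time, and its constants and logarithmic factors are large.
- The upper and lower bounds need not match when $S<\min\{1,K/D\}$.
- Optimality is claimed for the class of concave links, and not for the link $\min\{1,v\}$ alone. Under that link a saturated task is noiseless. Lattimore et al. [2015] use this to obtain poly-logarithmic regret when every task can be saturated, and we do not recover that result.

## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

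J. Blanchet, P. Glynn and Y. Pei. Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.

S. Bubeck, Y. T. Lee and R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.

Y. Dagan and K. Crammer. A better resource allocation algorithm with semi-bandit feedback. *ALT*, 2018.

X. Fontaine, S. Mannor and V. Perchet. An adaptive stochastic optimization algorithm for resource allocation. *ALT*, 2020.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

D. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

T. Lattimore. Minimax regret for bandit convex optimisation of ridge functions. arXiv:2106.00444, 2021.

T. Lattimore, K. Crammer and Cs. Szepesvári. Optimal resource allocation with semi-bandit feedback. *UAI*, 2014.

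T. Lattimore, K. Crammer and Cs. Szepesvári. Linear multi-resource allocation with semi-bandit feedback. *NIPS*, 2015.

G. Montanari, C. Fiegel, C. Pla, A. Saha and V. Perchet. Learning to allocate resources with censored feedback. arXiv:2602.06565, 2026.

H. Zhao, J. He, D. Zhou, T. Zhang and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. *COLT*, 2023.

## A Concentration Bounds

We use two standard inequalities. The first follows from Chernoff's bound, since the relative entropy between Bernoulli laws with means $a$ and $a'$ is at least $(\sqrt a-\sqrt{a'})^2$. The second is Bernstein's inequality.

**Proposition 10.**

1. *If $Z$ is binomial, then $\mathbb P\{|\sqrt Z-\sqrt{\mathbb EZ}|>\sqrt\theta\}\le2e^{-\theta}$.*
2. *If the $X_i$ are independent and centred, $|X_i|\le R$ and $\sum_i\mathbb EX_i^2\le v$, then $\mathbb P\{|\sum_iX_i|>\sqrt{2v\theta}+2R\theta/3\}\le2e^{-\theta}$.*

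## B Proof of Theorem 3

Fix the task $k$. Write $h=\min\{r_k,u\}$, $\tilde U=\tilde U_k$ and $x^\rho=\mu_k+\rho(x-\mu_k)$. Admissibility and (5) imply that
$$N^{-3}\le8/L\le\eta\le1.$$

**Lemma 11.** *We can write $h(x)=H(a(x))$, where $a:[0,1]^D\to[-1,N^2]$ is affine and $a(x^\rho)=\rho a(x)$. The function $H$ is continuous, concave and non-decreasing, and its right derivative satisfies $H'(a)\le\min\{1,1/|a|\}$.*

*Proof.* If $\nu_k=0$, take $a=0$ and $H$ constant. Otherwise let $v_0=\langle\mu_k,\nu_k\rangle$ and $a(x)=\langle x,\nu_k\rangle/v_0-1$. The range of $a$ follows from $\mu_{dk}\ge N^{-2}$.

We have $r_k(x)=G(a(x))$, where $G(a)=\int_0^1\psi_k(v_0(1+\xi a))\,d\xi$ is continuous, concave and non-decreasing. For $a\ne0$,
$$aG'(a)=\psi_k(v_0(1+a))-G(a)\in[-1,1].$$
In particular $G'(-1)\le1$, so $G'\le1$ everywhere by concavity. Take $H=\min\{G,u\}$. $\square$

### Estimates Along Segments

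Let $y_i=M_k^i$ for $1\le i\le J$. Give each $y_i$ a stream of $JL$ independent probe outcomes $(\xi_s,Y_s)$ for task $k$, of which the experiment reveals an initial segment. For the analysis, add an independent point $y_0\sim\pi_k$ with its own stream. The $J+1$ pairs of a point and its stream are i.i.d. and independent of the sets $I_\ell$.

For given $i$ and $\ell$, let $Z(\rho)=\sum_{s\le4^\ell L}Y_s\mathbb 1\{\xi_s\le\rho\}$ and define
$$\hat h_i^\ell(\rho)=\min\Big\{u,\frac{Z(\rho)}{\rho4^\ell L}\Big\},\qquad\hat h_i=\hat h_i^0.$$
Let $\mathcal E$ be the event that
$$|\hat h_i^\ell(\rho)-h(y_i^\rho)|\le2^{-\ell}\eta\quad\text{for all }0\le i\le J,\ \ 0\le\ell\le\log_4J,\ \ \rho\in[1/4,1].$$

**Lemma 12.** $\mathbb P(\mathcal E^c)\le N^{-5}$.

*Proof.* Given $y_i$, the count $Z(\rho)$ is binomial with mean $4^\ell L\rho\,r_k(y_i^\rho)$. Apply Proposition 10(1) at all multiples of $1/(4^\ell L)$, for all $i$ and $\ell$. Since $e^{-\theta}=N^{-30}$, the total failure probability is at most $N^{-5}$.

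Both $Z$ and its mean are non-decreasing in $\rho$, and the mean grows by at most one between neighbouring multiples. Hence $|\sqrt Z-\sqrt{\mathbb EZ}|\le2\sqrt\theta$ for every $\rho$. For $\rho\ge1/4$, the square roots of $\hat h_i^\ell(\rho)$ and $h(y_i^\rho)$ then differ by at most $4\sqrt{\theta/(4^\ell L)}$, and their sum is at most $2\sqrt u$. Multiplying these two bounds gives the claim. $\square$

### Construction of the Bound

Call $i$ a *suspect* if $y_i\in\mathcal X_u$ and $\hat h_i(1)\le\tilde U(y_i)-3\varepsilon$. Let $\mathcal G$ be the set of multiples of $1/(JL)$ in $[0,1]$, and let $\mathcal G'=\mathcal G\cap[1/2,1]$.

A *window* is an interval $W=[v_1,v_2]$ with endpoints in $\mathcal G$. A suspect $i$ is a *member* of $W$ if $\hat h_i(\lambda)\in W$ for some $\lambda\in\mathcal G'$. In that case let $\lambda_i$ be the largest such $\lambda$ and put $z_i=y_i^{\lambda_i}$. On $\mathcal E$, every member has $h(z_i)\in[v_1-\eta,v_2+\eta]$.

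Given a window $W$ and a point $z\in[0,1]^D$, let $w$ be the minimum-norm solution of
$$\sum_iw_i=1,\qquad\sum_iw_iz_i=z,$$
where the sums are over the members in $\{1,\dots,J\}$. We say that $W$ *covers* $z$ if this solution exists and $\|w\|_2\le1$. If so, define
$$T(c)=\sum_iw_i\max\{h(z_i),c\},\qquad T^*=\max\{T(c):0\le c\le\min\{1,v_2+\eta\}\}.$$
On $\mathcal E$, Lemma 4 gives $h(z)\le T^*$. With $\hat T_i^\ell=\max\{\hat h_i^\ell(\lambda_i),c\}$, we estimate $T(c)$ by
$$\hat T(c)=\sum_iw_i\hat T_i^0+\sum_{\ell=1}^{\log_4J}4^\ell\sum_{i\in I_\ell}w_i\mathbb 1\{|w_i|\le2^{-\ell}\}\big(\hat T_i^\ell-\hat T_i^{\ell-1}\big).$$
These sums are also over members, and they use only revealed data. Set
$$C_W(z)=11\theta\eta+\max\{\hat T(c):c\in\mathcal G,\ c\le v_2+\eta\}.$$
Let $C(z)$ be the minimum of $C_W(z)$ over the windows that cover $z$, or $\infty$ if there are none. Finally, let $\hat U(x)$ be the infimum of $C(x)$ and all the numbers
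$$\hat h_i(\kappa)+\eta\quad\text{for which}\quad C(x^\lambda)<\hat h_i(\lambda\kappa)-\eta,\tag{8}$$
where $1\le i\le J$, $\kappa\in[1/2,1]$ and $\lambda\in\mathcal G'$.

**Lemma 13.** *Condition on all points and streams, suppose that $\mathcal E$ holds, and fix $x$. With probability at least $1-N^{-5}$, for every $\lambda\in\mathcal G'$ and every window $W$ that covers $z=x^\lambda$,*
$$T^*\le C_W(z)\le T^*+21\theta\eta.$$

*Proof.* Under this conditioning the weights are fixed, and only the sets $I_\ell$ are random. Fix $W$, $\lambda$ and $c\in\mathcal G$. Let $\ell_i$ be the largest $\ell\le\log_4J$ with $|w_i|\le2^{-\ell}$. The mean of $\hat T(c)$ telescopes to $\sum_iw_i\hat T_i^{\ell_i}$. Since $2^{-\ell_i}\le2|w_i|+J^{-1/2}$, the bias is at most
$$\eta\sum_i|w_i|\big(2|w_i|+J^{-1/2}\big)\le3\eta.$$

Each block of Algorithm 1 contributes one independent term to $\hat T(c)$. Since $|\hat T_i^\ell-\hat T_i^{\ell-1}|\le3\cdot2^{-\ell}\eta$, that term is bounded by $3\eta$ in absolute value. Its second moment is at most $9\eta^2\sum_{i\in\text{block}}w_i^2$. Proposition 10(2), with $R=6\eta$ and $v=9\theta\eta^2$, gives $|\hat T(c)-T(c)|\le10\theta\eta$ except with probability $2N^{-30}$.

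Take a union bound over the at most $16N^{24}$ choices of $(W,\lambda,c)$. The function $T$ is $\sqrt J$-Lipschitz, so restricting $c$ to $\mathcal G$ lowers its maximum by at most $1/L\le\eta$. $\square$

### Leaving One Point Out

This subsection is deterministic and assumes $\mathcal E$. Let $B$ be the number of suspects in $\{0,\dots,J\}$. For each $j$, repeat the construction using the $J$ indices other than $j$, with $C_W$ replaced by $T^*+21\theta\eta$. Denote the resulting version of $C$ by $\bar C_j$, and the resulting version of $\hat U(y_j)$ by $\bar U_j$. Whether $i$ is a suspect or a member depends only on its own point and stream.

**Lemma 14.** *Fix a window and let $\omega=v_2-v_1+2\eta$. All but at most $2(D+1)+B/(4\theta)$ of its members $j$ satisfy*
$$\bar C_j(z_j)\le h(z_j)+27\theta\omega.$$

*Proof.* Form the matrix with one row $(1,z_i^\top)$ for each member, and let $P$ be the orthogonal projection onto its column space. Since $\operatorname{trace}P\le D+1$, at most $2(D+1)$ members have $P_{jj}>1/2$. Below, $j$ ranges over the other members.

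The weights $w_i=P_{ji}/(1-P_{jj})$, for $i\ne j$, express row $j$ as a combination of the other rows. They are the minimum-norm solution, because they lie in the column space of the matrix with row $j$ removed. Also $\|w\|_2^2=P_{jj}/(1-P_{jj})\le1$. The window therefore covers $z_j$ when $j$ is left out. Write $T_j$ and $T_j^*$ for the corresponding $T$ and $T^*$.

Let $e^c$ be the vector with entries $\mathbb 1\{h(z_i)<c\}$. For almost every $c$,
$$|T_j'(c)|=\Big|\sum_{i\ne j}w_ie_i^c\Big|\le2|(Pe^c)_j|+1.$$
Since $\|Pe^c\|_2\le\sqrt B$, the Cauchy-Schwarz inequality gives $\sum_j|T_j'(c)|\le3B$. The function $T_j$ is constant below $v_1-\eta$, and $T_j(v_2+\eta)=v_2+\eta\le h(z_j)+\omega$. Consequently
$$\sum_j\big(T_j^*-h(z_j)\big)\le B\omega+\int_{v_1-\eta}^{v_2+\eta}\sum_j|T_j'(c)|\,dc\le4B\omega.$$
The summands on the left are non-negative by Lemma 4, so at most $B/(4\theta)$ of them exceed $16\theta\omega$. The result follows since $21\theta\eta\le11\theta\omega$. $\square$

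**Lemma 15.** *At least $B/2-9\theta D$ suspects $j$ satisfy $\bar U_j\le h(y_j)+\varepsilon$.*

*Proof.* Write $a_j=a(y_j)$. Cut $[-1,N^2]$ at the points $\pm2^i\eta$ for $i\ge0$, and also where $H'$ crosses $2^{-i}$ for $1\le i\le\lceil5\log_2N\rceil$. This gives at most $13\log_2N+O(1)\le\theta$ intervals. By Lemma 11, each is of one of two kinds.

- On a *flat* interval, $H$ varies by at most $2\eta$. This covers the intervals inside $[-\eta,\eta]$ and those where $H'\le N^{-5}$.
- On a *regular* interval, $a$ has constant sign and $|a|$ varies by a factor of at most two. In its interior, $\beta\le H'\le2\beta$ for some $\beta>0$.

Group the suspects by the interval containing $a_j$. We use at most two windows for each group, and discard the exceptions of Lemma 14 for each window.

*Suspects with similar values.* Consider a set of suspects whose values $h(y_j)$ lie in an interval of length $1600\theta\eta$. The smallest window containing their estimates $\hat h_j(1)$ has $\omega\le(1600\theta+5)\eta$, and each of them is a member with $\lambda_j=1$. Those not discarded satisfy
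$$\bar U_j\le\bar C_j(y_j)\le h(y_j)+27\theta(1600\theta+5)\eta\le h(y_j)+\varepsilon.$$
This handles every flat group. In a regular group, let $a_+$ be the largest $a_j$ and put $\tau=400\theta\eta/\beta$. The same argument handles the suspects with $a_j>a_+-2\tau$.

*The rest of a regular group.* Among the remaining suspects, let $j_0$ minimise $|a_j|$. Take the smallest window containing
$$[H(a_{j_0})-2\eta,\ H(a_{j_0})+2\eta]\cap[0,1].$$
It has $\omega\le7\eta$ and $v_2\le H(a_{j_0})+3\eta$. For each remaining $j$, the ratio $a_{j_0}/a_j$ lies in $[1/2,1]$. By Lemma 11, the map $\rho\mapsto H(\rho a_j)$ is $2$-Lipschitz on $[1/2,1]$. Rounding the ratio up to $\mathcal G'$ therefore changes its value by at most $\eta$, which shows that $j$ is a member.

Suppose $j$ is not discarded, and write $\lambda=\lambda_j$. Lemma 14 gives
$$\bar C_j(y_j^\lambda)\le H(\lambda a_j)+189\theta\eta.\tag{9}$$
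By concavity, $H'\ge\beta$ everywhere to the left of $a_+$. Hence
$$H(\lambda a_j)\le v_2+\eta\le H(a_{j_0})+4\eta<H(a_{j_0}+\tau).$$
It follows that $\lambda a_j<a_{j_0}+\tau\le a_+-\tau$. Thus $\lambda(a_j+\tau)\le a_+$, and
$$H(\lambda(a_j+\tau))\ge H(\lambda a_j)+\beta\tau/2=H(\lambda a_j)+200\theta\eta.\tag{10}$$

Let $i$ maximise $|a_i|$ over the whole group, and discard the case $j=i$. The number $a_j+\tau$ lies between $a_j$ and $a_+$, so $\kappa=(a_j+\tau)/a_i$ belongs to $[1/2,1]$. By (9), (10) and $\mathcal E$,
$$\bar C_j(y_j^\lambda)<H(\lambda\kappa a_i)-2\eta\le\hat h_i(\lambda\kappa)-\eta.$$
Rule (8) now gives
$$\bar U_j\le H(a_j+\tau)+2\eta\le h(y_j)+2\beta\tau+2\eta\le h(y_j)+\varepsilon.$$

In total, the number of discarded suspects is at most
$$2\theta\Big(2(D+1)+\frac B{4\theta}\Big)+\theta\le\frac B2+9\theta D.\qquad\square$$

*Proof of Theorem 3.* For (a), suppose that $\mathcal E$ and the conclusion of Lemma 13 both hold, which has probability at least $1-2N^{-5}$. Lemma 4 gives $C(x^\lambda)\ge h(x^\lambda)$ for all $\lambda\in\mathcal G'$, including $\lambda=1$. If the condition in (8) holds, then $H(\lambda a(x))<H(\lambda\kappa a(y_i))$. Monotonicity forces $a(x)<\kappa a(y_i)$, and so
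$$h(x)\le h(y_i^\kappa)\le\hat h_i(\kappa)+\eta.$$
Hence $\hat U(x)\ge h(x)$.

For (b), note that on $\mathcal E$ every $j$ with $y_j\in\mathcal X_u$ and $r_k(y_j)\le\tilde U(y_j)-4\varepsilon$ is a suspect. The expected number of such indices is $(J+1)q_k$. The points with their streams are exchangeable, and both $\mathcal E$ and the leave-one-out construction are symmetric in them. Lemmas 12 and 15 therefore give
$$\mathbb P\{\mathcal E\text{ holds},\ 0\text{ is a suspect},\ \bar U_0\le h(y_0)+\varepsilon\}\ge\frac{q_k}2-\frac{9\theta D}J-N^{-5}.$$
Lowering $C$ can only lower $\hat U$. By Lemma 13 with $x=y_0$, we thus have $\hat U(y_0)\le\bar U_0$ on $\mathcal E$, except with probability $N^{-5}$. If $0$ is a suspect and $\mathcal E$ holds, then $y_0\in\mathcal X_u$ and $h(y_0)\le\tilde U(y_0)-2\varepsilon$. Therefore
$$\mathbb P\{y_0\in\mathcal X_u,\ \hat U(y_0)\le\tilde U(y_0)-\varepsilon\}\ge\frac{q_k}2-\frac{10\theta D}J.$$
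Since $y_0$ has law $\pi_k$ and is independent of $\hat U$, this is the claim. $\square$
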